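# Sharp Step-Size and Noise Bounds for Decentralized Stochastic Gradient-Tracking with Finite-Time Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient tracking is often run on a periodic sequence of sparse combination matrices whose product over a period of length $\tau$ averages exactly, or up to an error $\epsilon_\tau$. General guarantees for time-varying networks require a step size of order $T^{-2}$ and carry a noise factor $T^3$, where $T=\tau/(1-\epsilon_\tau)$. We prove a mean-square bound for Aug-DGM, valid for every $\epsilon_\tau<1$, in which two gains of the sequence replace these worst-case factors. The noise gain is exact for every sequence, and it is bounded independently of $\tau$ on hypercubes, hyper-cuboids and one-peer exponential graphs. For symmetric sequences with self-weights bounded below, the admissible step size is linear in $1-\epsilon_\tau$. On hypercubes and hyper-cuboids with $\delta$-smooth costs, the stability threshold is $(1+o(1))\pi/(\delta\tau\ln\tau)$. In particular, a previously stated range of order $1/\tau$ is not valid.

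## I. Introduction

Let $K$ agents, connected by a graph, seek the common model

$$w^o\triangleq\arg\min_{w\in\mathbb R^M}J(w),\qquad J(w)\triangleq\frac1K\sum_{k=1}^KJ_k(w),\tag{1}$$

where agent $k$ observes only stochastic gradients of $J_k$. Gradient-tracking methods [2], [3] solve (1) by alternating local updates with averaging over neighbors. The averaging at time $i$ is described by a combination matrix $A_i$.

These matrices can be cycled through a sequence $A_1,\dots,A_\tau$ designed to make

$$\epsilon_\tau\triangleq\Big\|A_\tau\cdots A_1-\tfrac1K\mathbb 1\mathbb 1^{\mathsf T}\Big\|\tag{2}$$

small. The case $\epsilon_\tau=0$ is finite-time consensus (FTC), of which one-peer hypercubes, hyper-cuboids and one-peer exponential graphs are the standard examples [4], [5]. The case $\epsilon_\tau>0$ is approximate FTC. We write $T\triangleq\tau/(1-\epsilon_\tau)$.

Fainman and Vlaski [1] studied the Aug-DGM algorithm with step size $\mu$ on such sequences, for $\nu$-strongly convex $J$ and $\delta$-smooth $J_k$. Their Theorem 1 concerns symmetric matrices with $\epsilon_\tau\le3/4$. For noise of bounded variance it allows

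$$\mu\le\min\Big\{\frac{\nu\sqrt K}{72\,\delta^2T},\ \frac2{\nu\tau}\Big\},\tag{3}$$

and it states a steady-state network error of order $\mu^2T^2$, up to an unspecified $\mathcal O(\mu^3)$ remainder.

Other analyses give larger powers. Nguyen et al. [4] obtain a step size of order $\tau^{-2}$ and a noise factor $\tau^3$ for exact FTC. Alghunaim [6] obtains $\kappa^{-1/2}T^{-2}$ and $T^3$ for any sequence that contracts over windows, where $\kappa\triangleq\delta/\nu$. Sharper results are available for a static matrix [7], [8], including bounds that average over its spectrum [9], [10]. Those arguments do not extend directly to periodic sequences.

We show that $\tau$ and $\epsilon_\tau$ alone do not determine performance. Two exact FTC sequences of the same length can have noise factors $\Theta(1)$ and $\Theta(\tau^3)$. Moreover, Aug-DGM can diverge inside the range (3), so the theorem of [1] has to be corrected as well as sharpened. Table I compares the results.

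**Table I.** Orders of the admissible step size and of the network noise factor.

| Work | Combination matrices | Admissible $\mu\delta$ | Factor of $\mu^2\sigma^2$ |
|---|---|---|---|
| [4] (nonconvex) | Exact FTC | $\tau^{-2}$ | $\tau^3$ |
| [6] | Window contraction | $\kappa^{-1/2}T^{-2}$ | $T^3$ |
| [1], as stated | Symmetric, $\epsilon_\tau\le3/4$ | (3) | $T^2$ |
| This work | Periodic, $\epsilon_\tau<1$ | $(\Gamma+T)^{-1}$ | $\Psi$ |
| This work | Symmetric, self-weights bounded below | $(\tau T)^{-1}$ | $\Psi$ |
| This work | Commuting, positive semidefinite | $(\tau\ln\tau+T)^{-1}$ | $\tau T$ |
| This work | Standard FTC families, also perturbed | $(\tau\ln\tau)^{-1}$ | $1$ |

The last column omits powers of $\kappa$. The gains defined in (7) and (8) always satisfy $\Gamma=\mathcal O(T^2)$ and $\Psi=\mathcal O(T^3)$. References [4] and [6] treat the variant that adds the gradient difference after mixing.

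Our contributions are the following.

- We bound the error of the unmodified algorithm at every iteration, for all $\epsilon_\tau<1$, without symmetry and with an explicit remainder (Theorem 1). For bounded-variance noise, the step-size condition does not involve $\kappa$.
- We bound the two gains for the classes in Table I (Theorem 2).
- We find the stability threshold on hypercubes and hyper-cuboids, including its leading constant (Theorem 3). We also show that $\Psi$ is exact for every sequence and that the linear dependence on $1-\epsilon_\tau$ is optimal (Proposition 1).

### A. Notation

A network vector $x=\mathrm{col}\{x_k\}$ has centroid $x_c=\frac1K\sum_kx_k$, disagreement $\hat x=x-\mathbb 1\otimes x_c$, and norm $|x|^2=\frac1K\sum_k\|x_k\|^2$. Matrices of size $K\times K$ act on it blockwise. We set $A_{i:j}=A_i\cdots A_j$ and $\hat A_{i:j}=A_{i:j}-\frac1K\mathbb 1\mathbb 1^{\mathsf T}$. The standard basis vectors of $\mathbb R^K$ are $e_k$, and $\iota=\sqrt{-1}$. The constant $C$ may change from line to line. It is absolute, except in Lemma 3, Theorem 1 and their proofs, where it may depend on the margin $\theta$.

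## II. Analysis

Let $w_i=\mathrm{col}\{w_{k,i}\}$ collect the models and $d_i=\nabla\mathcal J(w_i)\triangleq\mathrm{col}\{\nabla J_k(w_{k,i})\}$ their gradients. The stochastic gradients are $u_i=d_i+s_i$. Aug-DGM [2], in the form used in [1], is

$$w_i=A_i(w_{i-1}-g_{i-1}),\qquad g_i=A_i\big(g_{i-1}+\mu u_i-\mu u_{i-1}\big),\tag{4}$$

with deterministic $w_0$ and $g_0=\mu u_0$. We measure the mean-square deviation per agent,

$$\mathrm{MSD}_i\triangleq\mathbb E|w_i-\mathbb 1\otimes w^o|^2=\omega_i+\chi_i,$$

where $\omega_i\triangleq\mathbb E\|w_{c,i}-w^o\|^2$ is the centroid error and $\chi_i\triangleq\mathbb E|\hat w_i|^2$ is the consensus error.

### A. Proof Sketch

Recursion (4) is a feedback loop. Gradients are differenced in time and pass through the network twice, first in $g$ and then in $w$. Bounding each pass by $\mathcal O(T)$ leads to the usual condition $\mu\delta T^2\lesssim1$, but it ignores the cancellation that the difference provides.

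We assign half of the difference to each pass. This is possible because a Lipschitz map is also bounded in the seminorm defined by a half-order difference. Section II-C closes the loop in that seminorm, Section II-D treats the centroid, and Section II-E combines the two.

Small-gain analysis of gradient tracking goes back to [3], and changing the norm of a loop is the multiplier method of [11]. The contraction property is a weighted form of a classical fact about Dirichlet forms [12].

### B. Preliminaries

**Assumption 1 (Regularity).** $J$ is $\nu$-strongly convex and each $\nabla J_k$ is $\delta$-Lipschitz.

The local costs need not be convex. We put $\bar\kappa=\kappa$ if they all are, and $\bar\kappa=\kappa^2$ otherwise.

**Assumption 2 (Gradient noise).** Conditionally on all samples drawn before time $i$, the vectors $s_{k,i}$ have zero mean, are pairwise uncorrelated, and have second moments at most $\beta^2\|w_{k,i}-w^o\|^2+\sigma_k^2$.

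We write $\sigma^2=\frac1K\sum_k\sigma_k^2$. The variance bound $\beta_k^2\|w_{k,i}-w_k^o\|^2+\sigma_k^2$ of [1] implies ours, with $\beta^2=2\max_k\beta_k^2$ and with $\sigma_k^2$ increased by $2\beta_k^2\|w_k^o-w^o\|^2$.

**Assumption 3 (Combination matrices).** The matrices $A_i$, $i\in\mathbb Z$, are nonnegative, doubly stochastic and $\tau$-periodic, and $\epsilon_\tau<1$.

For $\lambda\ge1$, let $\ell^2_\lambda$ be the space of two-sided sequences with $\|x\|_\lambda^2=\sum_i\lambda^{2i}|x_i|^2<\infty$. Define

$$(Sx)_i=x_{i-1},\qquad\Delta_h=I-S^h,\qquad\Delta=\Delta_1,\qquad(Rx)_i=\sum_{j\le i}\hat A_{i:j}x_j.\tag{5}$$

Under the transform $x\mapsto\sum_i\lambda^ie^{\iota i\varphi}x_i$, the difference $\Delta$ becomes multiplication by $1-\lambda e^{\iota\varphi}$. The *half difference* $D_\lambda$ is multiplication by

$$|1-\lambda e^{\iota\varphi}|^{1/2}.\tag{6}$$

We omit the subscript when $\lambda=1$. The *loop gain* of the sequence is defined through operator norms on $\ell^2$:

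$$\Gamma\triangleq\max\{\|DR\|^2,\ \|RD\|^2\}.\tag{7}$$

For $j<i$, let $\Phi_{i,j}\triangleq(i-j)\hat A_{i:j}-(i-j-1)\hat A_{i:j+1}$. This is the periodic counterpart of the propagation matrices in [9]. The *noise gains* are

$$\Psi\triangleq\max_{i,k}\sum_{j<i}\|\Phi_{i,j}e_k\|^2,\qquad\Psi^+\triangleq\max_i\sum_{j<i}\max_k\|\Phi_{i,j}e_k\|^2.\tag{8}$$

The second is needed only when $\beta>0$.

**Lemma 1 (Worst-case bounds).** For $j\le i$ we have $\|\hat A_{i:j}\|\le e^{2-(i-j+1)/T}$. Consequently $\|R\|_\lambda\le15T$ for $1\le\lambda\le1+\frac1{2T}$, and $\Gamma\le450T^2$ and $\Psi\le\Psi^+\le CT^3$.

*Proof.* Each factor is nonexpansive. Any $n$ consecutive factors contain at least $n/\tau-2$ complete periods, and each period contracts by $\epsilon_\tau\le e^{-\tau/T}$. Since $\tau\le T$, the first claim follows. Summing over lags gives $\|R\|_\lambda\le e^2\sum_{n\ge1}e^{-n/(2T)}\le15T$. Finally, $\|D\|^2=2$ and $\|\Phi_{i,j}\|\le2e^2(i-j)e^{-(i-j)/T}$. ∎

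### C. Consensus Error

Extend the trajectory by $w_i=w_0$ for $i<0$. Appendix A shows that

$$\hat w=f-RSp,\qquad p\triangleq\mu R\Delta d,\tag{9}$$

where $f_i=\hat w_0$ for $i\le0$, and for $i\ge1$

$$f_i\triangleq\hat A_{i:1}(w_0-i\mu d_0-\mu s_0)-\mu\sum_{j=1}^{i-1}\Phi_{i,j}s_j.\tag{10}$$

Thus $f$ is the direct effect of initialization and noise, while $p$ carries the feedback.

For $\lambda>1$ the operator $D_\lambda$ is invertible. Whenever $\Delta x\in\ell_\lambda^2$, put $[x]\triangleq\|D_\lambda^{-1}\Delta x\|_\lambda$. This equals $\|D_\lambda x\|_\lambda$ if $x\in\ell^2_\lambda$.

**Lemma 2 (Half-difference bound).** If $F$ is $\delta$-Lipschitz, then the sequence $F(x)=(F(x_i))_i$ satisfies $[F(x)]\le\delta[x]$.

*Proof.* See Appendix B. ∎

From now on, let

$$b_i\triangleq\mathbb E\|d_{c,i}\|^2,\qquad v_i\triangleq\mathbb E|s_i|^2,\qquad\Xi\triangleq\mu^2\delta^2T^2(\Gamma+T).$$

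**Lemma 3 (Consensus error).** Fix $\theta\in(0,1)$. There are $c,C>0$ and $\vartheta\in(0,\frac12]$, depending only on $\theta$, such that if

$$\mu\delta\Gamma\le\theta,\qquad\mu\delta T\le c,\tag{11}$$

then for every $n\ge0$, with $\rho=(1+\vartheta/T)^{-2}$,

$$\chi_n\le2\mathbb E|f_n|^2+\frac{C\Xi}T\sum_{i\le n}\rho^{n-i}\mathbb E|f_i|^2+C\mu^2\Xi\sum_{i=0}^{n-1}\rho^{n-i}\Big(b_i+\frac{v_i}K\Big).\tag{12}$$

If all $J_k$ are convex and $A_j^2=A_j$ for all $j$, the first condition in (11) can be relaxed to $\mu\delta\Gamma\le2\theta$.

*Proof.* See Appendix B. ∎

The centroid enters (12) only through its increments. This keeps the condition number out of (11).

### D. Centroid Error

Averaging (4) over the agents gives $g_{c,i}=\mu u_{c,i}$, and hence

$$w_{c,i+1}=w_{c,i}-\mu u_{c,i}.\tag{13}$$

The next estimates are standard; compare [6], [8].

**Lemma 4 (Centroid error).** Let $\mu\delta\le1/4$, $q=1-\mu\nu/2$ and $\mathcal E_i=\mathbb EJ(w_{c,i})-J(w^o)$. Then

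$$\omega_{i+1}\le q\,\omega_i+2\mu\nu\bar\kappa\,\chi_i+\frac{\mu^2v_i}K,\tag{14}$$

$$\mathcal E_{i+1}\le q\,\mathcal E_i-\frac\mu4b_i+\frac{\mu\delta^2}2\chi_i+\frac{\mu^2\delta v_i}{2K}.\tag{15}$$

*Proof.* See Appendix C. ∎

### E. Main Result

Define

$$\Lambda(\psi)\triangleq\frac\mu{\nu K}+\bar\kappa\mu^2\psi+\bar\kappa\mu^2\Xi\Big(\psi+\frac TK\Big).$$

Its three terms have orders $\mu$, $\mu^2$ and $\mu^4$.

**Theorem 1.** Fix $\theta\in(0,1)$. There are $c,C>0$, depending only on $\theta$, with the following property. If Assumptions 1–3 hold and

$$\mu\le\min\Big\{\frac\theta{\delta\Gamma},\ \frac c{\delta T}\Big\},\qquad\beta^2\Lambda(\Psi^+)\le c,\tag{16}$$

then for every $i\ge0$

$$\mathrm{MSD}_i\le C\Big(1-\frac{\mu\nu}4\Big)^ic_1+C\Lambda(\Psi)\,\sigma^2,\tag{17}$$

where $c_1=\bar\kappa(1+\Xi)c_0$ and $c_0=\mathrm{MSD}_0+T^2\mathbb E|\hat g_0|^2$. If all $J_k$ are convex and all $A_j$ are idempotent, $\theta/(\delta\Gamma)$ can be replaced by $2\theta/(\delta\Gamma)$.

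*Proof.* See Appendix D. ∎

For $\beta=0$, Lemma 1 shows that a step size of order $1/(\delta T^2)$ is always admissible. It gives a steady-state error $\mathcal O(\mu\sigma^2/(\nu K)+\bar\kappa\mu^2T^3\sigma^2)$. The gains are often much smaller than this worst case.

We recall the standard FTC sequences [4], [5]. In a *hyper-cuboid*, the agents are the points $k\in\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_\tau}$, with all $n_l\ge2$, and $A_l$ averages over the $l$-th coordinate. The one-peer hypercube has all $n_l=2$. In the *one-peer exponential* sequence, $K=2^\tau$ and $A_l=\frac12(I+P^{2^{l-1}})$, where $P$ is the cyclic shift.

**Theorem 2.** Under Assumption 3, the following hold.

(a) If each $A_j$ is symmetric and $I+A_j\succeq\alpha I$ for some $\alpha\in(0,1]$, then

$$\Gamma\le\frac{C\tau^2}{\alpha(1-\epsilon_\tau)}.$$

Self-weights of at least $\alpha/2$ suffice for the matrix inequality.

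(b) If the $A_j$ are symmetric, positive semidefinite and commute, then

$$\sqrt\Gamma\le\sqrt{\frac{\tau\ln\tau}\pi}+C\sqrt T,\qquad\Psi\le\frac{2\tau^2}{1-\epsilon_\tau}.$$

(c) Let $A_j^0$ be a hyper-cuboid or one-peer exponential sequence. Suppose that $A_j$ vanishes wherever $A_j^0$ does and that $\|A_j-A_j^0\|\le1/(2\tau)$. Then

$$T\le2\tau,\qquad\Gamma\le C\tau\ln(2\tau),\qquad\Psi\le\Psi^+\le C.$$

*Proof.* See Appendix E. ∎

## III. Sharpness and Discussion

The logarithm in Theorem 2(b) is necessary, and so is the constant $\pi$. Fix a sequence and $\delta$. Call a step size *safe* if (4) with exact gradients converges to $w^o$ from every $w_0$, on every problem satisfying Assumption 1 for some $M$ and some $\nu>0$. Let $\mu^\star$ be the infimum of the step sizes that are not safe. Define $\mu^\star_{\rm cvx}$ in the same way for convex local costs.

**Theorem 3.** For hyper-cuboid sequences, uniformly in $n_1,\dots,n_\tau$ as $\tau\to\infty$,

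$$\mu^\star=(1+o(1))\frac{\pi}{\delta\tau\ln\tau},\qquad\mu^\star_{\rm cvx}=(1+o(1))\frac{2\pi}{\delta\tau\ln\tau}.\tag{18}$$

Moreover, fix $\theta>1$ and let $\tau$ be large. At $\mu=3\theta\pi/(\delta\tau\ln\tau)$, the iterates diverge for some quadratic local costs whose Hessians all lie between $\frac\delta3I$ and $\delta I$.

*Proof.* See Appendix F. ∎

For large $\tau$, this last step size lies inside (3). Theorem 1 of [1] therefore fails as stated, even for exact FTC on the hypercube. The proof of its Lemma 3 equates the spectral norm of a block-triangular matrix with the largest norm of its diagonal blocks. That step drops an off-diagonal block which grows with the number of factors.

The failure is also visible with two agents, using the matrix of [9]. Let every $A_j$ have second eigenvalue $-a$, where $a=2^{-1/\tau}$, and let both Hessians equal $\delta$. The disagreement has characteristic polynomial $(z+a)^2+\mu\delta a^2(z-1)$. It is negative at $z=-1$ once $\mu\delta>1/(2\tau^2)$, so it has a root below $-1$. Some structure, as in Theorem 2, is thus needed to improve on $\tau^{-2}$.

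**Proposition 1.** (a) For every sequence satisfying Assumption 3, there is a problem with $\kappa=1$ and $\beta=0$ for which, as $\mu\to0$,

$$\lim_i\omega_i=\frac{\mu\sigma^2}{\nu K(2-\mu\nu)},\qquad\limsup_i\chi_i=(1+o(1))\,\mu^2\Psi\sigma^2.$$

(b) For every $\tau$ and every $\epsilon_\tau\in[\frac12,1)$, there is a commuting positive semidefinite sequence for which no $\mu>2/(\delta T)$ is safe.

*Proof.* See Appendix F. ∎

Three examples illustrate these results. In each we take $\beta=0$.

*Standard FTC sequences.* For the sequences of Theorem 2(c), the $\mu^2$ term of (17) does not grow with $\tau$. With convex local costs, the steady-state error has the centralized order $\mu\sigma^2/(\nu K)$ for all $\mu\lesssim1/(\delta K)$. A noise factor $\tau^3$ gives this only for $\mu\lesssim1/(\delta K\tau^3)$.

*The path.* In the path sequence of [1], $\tau=K-1$, and the $A_j$ with $K/2\le j\le K-2$ are permutations that move agent $K/2$. For $i=K-2$ and $K/2\le j<i$,

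$$\|\Phi_{i,j}e_{K/2}\|^2=(i-j)^2+(i-j-1)^2-1/K.$$

Hence $\Psi=\Theta(\tau^3)$. The large value comes from a long run of steps that move data without averaging it.

*The ring.* Alternating pairwise averaging along the two matchings of an even ring gives $\tau=2$ and $\epsilon_\tau=\cos(2\pi/K)$. Theorems 1 and 2(a) allow $\mu\delta\asymp K^{-2}$, whereas the condition of [6] is $\mu\delta\lesssim\kappa^{-1/2}K^{-4}$. The guaranteed time constant falls from $\kappa^{3/2}K^4$ to $\kappa K^2$.

## IV. Conclusion

Two gains of a periodic sequence control the step size and the network noise of Aug-DGM. They give the exact small-step noise factor for every sequence, the optimal dependence on $\epsilon_\tau$ for symmetric sequences with self-weights bounded below, and the asymptotically exact stability threshold on hyper-cuboids. We have not shown that the power of $\tau$ in Theorem 2(a), the logarithm for exponential graphs, or the $\mu^4$ term in (17) is optimal.

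## Appendix A: Transformation

Unrolling (4) gives, for $l,i\ge1$,

$$\hat g_l=\hat A_{l:1}g_0+\mu\sum_{j=1}^l\hat A_{l:j}(u_j-u_{j-1}),\qquad\hat w_i=\hat A_{i:1}w_0-\sum_{l=0}^{i-1}\hat A_{i:l+1}\hat g_l.$$

Substituting, and then summing by parts,

$$\hat w_i=\hat A_{i:1}(w_0-i\mu u_0)-\mu\sum_{j=1}^i(i-j)\hat A_{i:j}(u_j-u_{j-1})\tag{19}$$

$$=\hat A_{i:1}(w_0-\mu u_0)-\mu\sum_{j=1}^{i-1}\Phi_{i,j}u_j.\tag{20}$$

The kernel of $RSR$ is $(i-j)\hat A_{i:j}$, and $(\Delta d)_j=0$ for $j\le0$. Writing $u=d+s$, and using form (19) for $d$ and form (20) for $s$, gives (9).

## Appendix B: Consensus Error Relation

### A. Proof of Lemma 2

The binomial series gives $\sqrt{1-t}=\sum_{n\ge1}a_n(1-t^n)$ for $|t|\le1$, with $a_n\ge0$. Put $t(z)=(z+z^{-1})/(\lambda+\lambda^{-1})$. Then $t(\lambda)=1$ and

$$|1-\lambda e^{\iota\varphi}|=\sqrt{1+\lambda^2}\sum_{n\ge1}a_n\big(t(\lambda)^n-t(e^{\iota\varphi})^n\big).$$

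Each $t(z)^n$ is a nonnegative combination of $1$ and the functions $z^h+z^{-h}$. Also,

$$\lambda^h+\lambda^{-h}-2\cos h\varphi=\lambda^{-h}|1-\lambda^he^{\iota h\varphi}|^2.$$

Hence there are $\eta_h\ge0$, depending only on $\lambda$, such that

$$|1-\lambda e^{\iota\varphi}|=\sum_{h\ge1}\eta_h|1-\lambda^he^{\iota h\varphi}|^2.$$

Divide by $|1-\lambda e^{\iota\varphi}|^2$ and integrate against the squared transform of $\Delta x$. Since $\Delta_h=(I+\dots+S^{h-1})\Delta$, Parseval's identity yields

$$[x]^2=\sum_{h\ge1}\eta_h\|\Delta_hx\|_\lambda^2.$$

The claim follows term by term from $|F(x_i)-F(x_{i-h})|\le\delta|x_i-x_{i-h}|$. ∎

### B. Proof of Lemma 3

*Step 1: weighted gains.* Let $\lambda=1+\vartheta/T$. The isometry $x_i\mapsto\lambda^ix_i$ from $\ell^2_\lambda$ to $\ell^2$ turns $R$ into the operator $R_\lambda$ with kernel $\lambda^{i-j}\hat A_{i:j}$. Comparing kernels,

$$R_\lambda=R\big(I+(\lambda-1)SR_\lambda\big)=\big(I+(\lambda-1)R_\lambda S\big)R.$$

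We also have $|1-\lambda e^{\iota\varphi}|\le|1-e^{\iota\varphi}|+\lambda-1$ and $\|R_\lambda\|\le15T$. Therefore

$$\max\{\|D_\lambda R\|_\lambda^2,\|RD_\lambda\|_\lambda^2\}\le G\triangleq(1+15\vartheta)^2\Gamma+225\vartheta T.\tag{21}$$

Choose $\vartheta$, and then $c$, so small that (11) implies $\lambda\mu\delta G\le(1+\theta)/2$.

*Step 2: closing the loop.* Fix $n$ and a sample path. Let $p'$ and $f'$ agree with $p$ and $f$ up to time $n$ and vanish afterwards. Both lie in $\ell_\lambda^2$. Define

$$x_i=\mathbb 1\otimes w_{c,\min(i,n)}+f_i'-(RSp')_i.$$

By (9), $x_i=w_i$ for $i\le n$. Since $R\Delta$ is causal, $p'$ is a truncation of $\mu R\Delta\nabla\mathcal J(x)$. Lemma 2 and (21) give

$$\|p'\|_\lambda\le\mu\|RD_\lambda\|_\lambda\,[\nabla\mathcal J(x)]\le\mu\delta\sqrt G\,[x].$$

Put $V^2=\sum_{i=0}^{n-1}\lambda^{2i}\|u_{c,i}\|^2$. From (13), $\|D_\lambda^{-1}\|_\lambda\le\sqrt{T/\vartheta}$ and $\|D_\lambda\|_\lambda\le2$, we get

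$$[x]\le\lambda\mu\sqrt{T/\vartheta}\,V+2\|f'\|_\lambda+\lambda\sqrt G\,\|p'\|_\lambda.$$

Absorbing the last term,

$$\|p'\|_\lambda^2\le C\mu^2\delta^2(\Gamma+T)\big(\mu^2TV^2+\|f'\|_\lambda^2\big).\tag{22}$$

*Step 3: the error at time $n$.* Lemma 1 and the Cauchy–Schwarz inequality give

$$|(RSp)_n|^2\le e^4T\lambda^{-2n}\|p'\|_\lambda^2.$$

Insert (22), use (9), and take expectations. Since $\mathbb E\|u_{c,i}\|^2=b_i+v_i/K$, this proves (12).

*Step 4: convex costs and idempotent matrices.* By cocoercivity, $F(x)=\nabla\mathcal J(x)-\frac\delta2x$ is $\frac\delta2$-Lipschitz. Any $y$ in the range of $R$ satisfies

$$y_i=\hat A_iy_i=\hat A_i\big(y_{i-1}+(\Delta y)_i\big),$$

so $R\Delta R=R$. As $R$ annihilates consensus vectors,

$$R\Delta\nabla\mathcal J(x)=R\Delta F(x)+\tfrac\delta2\big(R\Delta f'-RSp'\big).$$

It follows that

$$\|p'\|_\lambda\le\tfrac{\mu\delta}2\big(\sqrt G\,[x]+2\sqrt G\|f'\|_\lambda+23T\|p'\|_\lambda\big).$$

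The total coefficient of $\|p'\|_\lambda$ is now $\frac{\mu\delta}2(\lambda G+23T)$. If $\mu\delta\Gamma\le2\theta$ and $\vartheta,c$ are small, this is at most $(1+\theta)/2$. Thus (22) holds again. ∎

## Appendix C: Centroid Error Relation

Drop the time index and write $\tilde w=w_c-w^o$. Smoothness gives $\|d_c-\nabla J(w_c)\|\le\delta|\hat w|$. In (13), the noise adds $\mu^2v_i/K$ to the second moment.

An exact gradient step contracts $\tilde w$ by $1-\mu\nu$, so

$$\|\tilde w-\mu d_c\|\le(1-\mu\nu)\|\tilde w\|+\mu\nu\kappa|\hat w|.$$

Jensen's inequality gives (14) with $\bar\kappa=\kappa^2$.

If the local costs are convex, put $\mathcal E=J(w_c)-J(w^o)$. Convexity and smoothness of each $J_k$ at $w_k$ give $\langle\tilde w,d_c\rangle\ge\mathcal E-\frac\delta2|\hat w|^2$. In addition, $\|d_c\|^2\le4\delta\mathcal E+2\delta^2|\hat w|^2$. Hence

$$\|\tilde w-\mu d_c\|^2\le\|\tilde w\|^2-\mu\mathcal E+2\mu\delta|\hat w|^2.$$

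Since $\mathcal E\ge\frac\nu2\|\tilde w\|^2$, we obtain (14) with $\bar\kappa=\kappa$.

For (15), smoothness bounds the conditional mean change of $J(w_c)$ by

$$-\frac\mu2\|\nabla J(w_c)\|^2-\frac\mu2(1-\mu\delta)\|d_c\|^2+\frac\mu2\|d_c-\nabla J(w_c)\|^2,$$

plus a noise term of mean $\mu^2\delta v_i/(2K)$. Now use $\|\nabla J(w_c)\|^2\ge2\nu(J(w_c)-J(w^o))$. ∎

## Appendix D: Main Result

### A. Summation Bounds

Let $\gamma=1-\mu\nu/4$. Consider any sequence $m_i=a\gamma^i+a'$ with $a,a'\ge0$. It satisfies $m_j\le\gamma^{j-i}m_i$ for $j\le i$. For small $c$ we have $q-\rho\ge1/(CT)$, and so

$$\sum_{j\le i}\rho^{i-j}m_j\le CTm_i,\qquad\sum_{j<i}q^{i-1-j}m_j\le\frac{4m_i}{\mu\nu}.\tag{23}$$

We also claim that

$$\sum_{j<i}\max_k\|\Phi_{i,j}e_k\|^2\,m_j\le C\Psi^+m_i.\tag{24}$$

Take a multiple $L$ of $\tau$ in $[5T,6T]$, and let $Z=\hat A_{i+L:i+1}$. Then $\|Z\|\le1/20$. The matrix $\Phi_{i,j}$ is $\hat A_{i:j+1}$ times an affine function of $i$, and $\Phi_{i+L,j}=\Phi_{i,j-L}$. Periodicity therefore gives

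$$\Phi_{i,j-2L}=2Z\Phi_{i,j-L}-Z^2\Phi_{i,j}.$$

Let $t_l^2$ be the sum of $\max_k\|\Phi_{i,j}e_k\|^2$ over $lL<i-j\le(l+1)L$. Then $t_0,t_1\le\sqrt{\Psi^+}$ and $t_{l+2}\le t_{l+1}/10+t_l/400$. By induction, $t_l\le4^{1-l}\sqrt{\Psi^+}$. Since $\gamma^{-L}\le2$ for small $c$, (24) follows.

### B. Proof of Theorem 1

Put $U_i=C_0(c_1\gamma^i+\Lambda(\Psi)\sigma^2)$, with $C_0$ chosen below. We assume $\mathrm{MSD}_j\le U_j$ for $0\le j<n$, which is vacuous for $n=0$, and prove it for $j=n$. The constants $C$ below do not depend on $C_0$, and they remain valid when $c$ is decreased.

For $j<n$ we have $v_j\le m_j\triangleq\sigma^2+\beta^2U_j$. By Assumption 2, the noise sum in (10) has second moment

$$\frac{\mu^2}K\sum_{j=1}^{i-1}\sum_k\|\Phi_{i,j}e_k\|^2\,\mathbb E\|s_{k,j}\|^2.$$

By Lemma 1, the other term in (10) has second moment at most $Ce^{-i/T}c_0$. With (24), for all $i\le n$,

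$$\mathbb E|f_i|^2\le CF_i,\qquad F_i\triangleq c_0\gamma^i+\mu^2(\Psi\sigma^2+\Psi^+\beta^2U_i).$$

Let $N_i=(1+\Xi)F_i+\mu^2\Xi Tm_i/K$. Lemma 3 and (23) yield

$$\chi_i\le CN_i+C\mu^2\Xi\sum_{j=0}^{i-1}\rho^{i-j}b_j,\qquad0\le i\le n.\tag{25}$$

Define $X=\sum_{i=0}^{n-1}q^{n-1-i}\chi_i$ and $B=\sum_{i=0}^{n-1}q^{n-1-i}b_i$. Summing (25), and unrolling (15) with $\mathcal E_0\le\delta c_0/2$, gives

$$X\le\frac{CN_n}{\mu\nu}+C\mu^2\Xi TB,\qquad B\le\frac{2\delta}\mu c_0\gamma^n+2\delta^2X+\frac{8\delta m_n}{\nu K}.$$

The coupling between these inequalities is small, because

$$\varepsilon\triangleq\mu^2\delta^2T\Xi=(\mu\delta T)^3\mu\delta(\Gamma+T)\le3c^3.$$

Substituting the second into the first,

$$\mu\nu X\le C\big(N_n+\varepsilon c_0\gamma^n+\varepsilon\mu\nu X+\mu^3\delta\,\Xi Tm_n/K\big).$$

For small $c$ this gives $\mu\nu X\le CN_n$. Unrolling (14), we obtain

$$\omega_n\le C\bar\kappa N_n+\frac{4\mu m_n}{\nu K}.$$

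Since $\sum_k\nabla J_k(w^o)=0$, we have $b_j\le\delta^2\,\mathrm{MSD}_j\le\delta^2U_j$. Then (23) and (25) give $\chi_n\le CN_n+C\varepsilon U_n$. Adding the two errors,

$$\mathrm{MSD}_n\le C_1\big(c_1\gamma^n+\Lambda(\Psi)\sigma^2\big)+C_1\big(\beta^2\Lambda(\Psi^+)+\varepsilon\big)U_n,$$

where $C_1$ depends only on $\theta$. Take $C_0=2C_1$, and take $c$ so small that $C_1(c+3c^3)\le1/2$. Then $\mathrm{MSD}_n\le U_n$. ∎

## Appendix E: Bounds on the Gains

We have $\|RD\|=\|DR^*\|$. After reversing time, $R^*$ is the operator (5) for the sequence $A_{-i}^{\mathsf T}$. In parts (a) and (b) it therefore suffices to bound $\|DR\|$.

The Fourier series of $|\sin(\varphi/2)|$ gives

$$\|Dy\|^2=\sum_{h\ge1}\frac{4}{\pi(4h^2-1)}\|\Delta_hy\|^2.\tag{26}$$

We also use Schur's test: the squared operator norm of a scalar kernel is at most its largest absolute row sum times its largest absolute column sum.

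### A. Proof of Theorem 2(a)

Let $\|x\|=1$ and $y=Rx$. We may assume $x=\hat x$. Put $z=Sy+x$ and $L_i=I-A_i$, so that $0\preceq L_i\preceq2I$ and

$$y_i=A_iz_i,\qquad(\Delta y)_i=x_i-L_iz_i.$$

Write $Q=T/\alpha$. Since $I-A_i^2\succeq\alpha L_i$,

$$\sum_i\langle z_i,L_iz_i\rangle\le\frac{\|z\|^2-\|y\|^2}\alpha=\frac{2\langle Sy,x\rangle+1}\alpha\le CQ.\tag{27}$$

It follows that $\|\Delta y\|^2\le CQ$. For $1\le h\le\tau$, the sequence $(z_{i+h}-y_i)_i$ has norm at most $\tau\|\Delta y\|+1$. Together with (27), this gives $\sum_i\langle y_i,L_{i+h}y_i\rangle\le C\tau^2Q$. Averaging over $h$, with $\bar L=\frac1\tau\sum_{l=1}^\tau L_l$,

$$\sum_i\langle y_i,\bar Ly_i\rangle\le C\tau^2Q.\tag{28}$$

On the frequencies $\pi/\tau<|\varphi|\le\pi$ we have $|1-e^{\iota\varphi}|\ge2/\tau$. They contribute at most $\frac\tau2\|\Delta y\|^2\le C\tau Q$ to $\|Dy\|^2$.

For the low frequencies we test against a Hilbert-type transform, as is done for parabolic equations [13]. Let $y'$ be obtained from $y$ by the multiplier equal to $(1-e^{\iota\varphi})/|1-e^{\iota\varphi}|$ for $|\varphi|\le\pi/\tau$, and zero elsewhere. The low frequencies contribute

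$$\langle y',\Delta y\rangle=\langle y',x\rangle-\sum_i\langle y'_i,L_iz_i\rangle.\tag{29}$$

The $\tau$ translates of the spectrum of $y'$ by multiples of $2\pi/\tau$ are disjoint up to endpoints. Thus, for any fixed matrix $W$ and any residue $l$ modulo $\tau$,

$$\sum_{i\equiv l}|Wy_i'|^2=\frac1\tau\sum_i|Wy_i'|^2.$$

Apply this with $W=L_l^{1/2}$ and sum over $l$. The multiplier is a contraction that commutes with $\bar L^{1/2}$, so (28) gives

$$\sum_i\langle y_i',L_iy_i'\rangle=\sum_i\langle y_i',\bar Ly_i'\rangle\le C\tau^2Q.$$

By the Cauchy–Schwarz inequality and (27), the quantity (29) is at most $15T+C\tau Q$. Hence $\|Dy\|^2\le C\tau Q$. ∎

### B. Proof of Theorem 2(b)

Diagonalize the matrices in a common orthonormal basis. Each disagreement mode gives a periodic sequence $a_i\in[0,1]$, whose product over a period is some $r\le\epsilon_\tau$. On this mode,

$$(\Delta_hRx)_i=\sum_{i-h<j\le i}a_{i:j}x_j-\sum_{j\le i-h}(a_{i-h:j}-a_{i:j})x_j.$$

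The first operator has norm at most $h$. The second has a nonnegative kernel, whose column sums telescope to at most $h$. Its row sums are

$$(1-a_{i:i-h+1})\sum_{j\le i-h}a_{i-h:j}\le\big(1-r^{\lceil h/\tau\rceil}\big)\frac\tau{1-r}\le\tau\lceil h/\tau\rceil.$$

Schur's test and the bound $\|\Delta_hR\|\le30T$ give

$$\|\Delta_hR\|\le\sqrt{h\tau}\;\mathbf 1_{h\le\tau}+C\min(h,T).$$

Insert this in (26) and apply Minkowski's inequality. The weighted sums of squares of the two terms are $\frac\tau\pi(\ln\tau+\mathcal O(1))$ and $\mathcal O(T)$. This proves the bound on $\Gamma$.

For $\Psi$, fix $i$ and let $t_n=a_{i:i-n+1}$, with $t_0=1$. This sequence is nonincreasing and $t_{l\tau}=r^l$. On the mode, $\Phi_{i,i-n}$ equals

$$t_{n+1}-(n-1)(t_n-t_{n+1}),$$

a difference of nonnegative numbers. The increments $t_n-t_{n+1}$ over $l\tau\le n<(l+1)\tau$ sum to $r^l(1-r)$. The sum of squares over $n\ge1$ is therefore at most

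$$\frac\tau{1-r}+\tau^2(1-r)^2\sum_{l\ge0}(l+1)^2r^{2l}\le\frac{2\tau^2}{1-r}.$$

Expanding $e_k$ in the common basis completes the proof. ∎

### C. Proof of Theorem 2(c)

*Unperturbed loop gain.* Part (b) covers hyper-cuboids. For the exponential sequence, each Fourier mode has $a_l=\frac12(1+e^{\iota2^{l-1}t})$ for some $t$. Put $\mathsf c_l=|a_l|$ and $\mathsf s_l=|1-a_l|$, so that $\mathsf s_{l+1}=2\mathsf s_l\mathsf c_l$. For $1\le j\le n\le\tau$,

$$\sum_{l=j}^n\mathsf s_l\,\mathsf c_j\cdots\mathsf c_{l-1}\le4,\qquad\sum_{l=j}^n\mathsf s_l\,\mathsf c_{l+1}\cdots\mathsf c_n\le2.\tag{30}$$

The first sum vanishes if $\mathsf s_j=0$. Otherwise put $x_l=2^{l-j}\mathsf s_j$. Its $l$-th term is $\mathsf s_l^2/x_l\le\min(x_l,1/x_l)$, and these bounds sum to at most $4$. For the second sum, use $\mathsf s_l\le\mathsf s_l\mathsf c_l+(1-\mathsf c_l)$. The first part contributes $\sum_l2^{l-n}\mathsf s_n\mathsf c_n\le1$, and the second telescopes to at most $1$.

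On a disagreement mode, any product of $\tau$ consecutive $a_l$ is zero, and such a window meets at most two periods. By (30), each column of the kernel of $R$ or of $R^*$ has total variation at most $9$. After applying $\Delta_h$, the column sums are at most $9h$ and the row sums are at most $2\tau$. The squared norm is thus at most $\min(18h\tau,4\tau^2)$. By (26), $\Gamma\le C\tau\ln(2\tau)$.

*Perturbation.* Telescoping the product over one period gives $\epsilon_\tau\le1/2$, so $T\le2\tau$ and $\|R\|\le30\tau$. Let $R^0$ belong to the unperturbed sequence, and let $(Ex)_i=(A_i-A_i^0)x_i$. The recursion $y_i=\hat A_i(y_{i-1}+x_i)$ for $y=Rx$ gives

$$R-R^0=(I+R^0S)E(I+SR)=(I+RS)E(I+SR^0).$$

Multiply the first form by $D$ on the left and the second by $D$ on the right. Since $\|E\|(1+\|R\|)\le16$, the bound on $\Gamma$ persists.

*Noise gain.* In $n\le\tau$ consecutive steps there is at most one path between any two agents, because the steps use distinct coordinates or distinct powers of two. Every weight is at most $\frac12(1+1/\tau)$, so every entry of such a product is at most $e\,2^{-n}$. The columns sum to one, and hence

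$$\|\hat A_{j+n-1:j}e_k\|^2\le e\,2^{-n},\qquad n\le\tau.$$

For $n>\tau$, Lemma 1 bounds the same quantity by $C2^{-\tau}e^{-(n-\tau)/\tau}$. It follows that $\Psi^+\le C\sum_nn^22^{-n}+C\tau^32^{-\tau}\le C$. ∎

## Appendix F: Lower Bounds

### A. Proof of Theorem 3

Hyper-cuboid matrices are commuting orthogonal projections with $T=\tau$. Theorem 2(b) gives $\Gamma\le(1+o(1))\tau\ln\tau/\pi$, and $\mu\delta T\to0$ at the step sizes in (18). Theorem 1, with $\theta$ arbitrarily close to one, proves that both thresholds are at least as large as claimed.

For the converse, fix $\theta>1$ and $\mu>0$. Set $r=\theta\pi/(\mu\tau\ln\tau)$ and take any $\nu\in(0,2r]$. For all $\tau\ge\tau_0(\theta)$, we construct a divergent problem with aggregate Hessian $\nu I$ and local Hessian spectra in $[\nu-r,\nu+r]$. This gives all three claims:

- If $r<\delta$, take $\nu$ small.
- If $2r\le\delta$, take $\nu=r$ to obtain convex local costs.
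- If $3r=\delta$, take $\nu=2r$ to obtain spectra in $[\delta/3,\delta]$.

*Step 1: the costs.* Identify $\mathbb R^{2\tau}$ with $\mathbb C^\tau$. Let $H_{l,l'}=h(l'-l)$ be the Hermitian circulant matrix with

$$h(n)=\frac1\tau\sum_{m=0}^{\tau-1}\Big(\nu+r\,\frac{\tau-1-2m}\tau\Big)e^{2\pi\iota mn/\tau}.$$

Its eigenvalues lie in $[\nu-r,\nu+r]$. Hilbert-type matrices of this kind underlie the logarithmic growth of triangular truncation [14]. We have $h(0)=\nu$, and for $0<n<\tau$,

$$h(n)=\frac r\tau\Big(1+\iota\cot\frac{\pi n}\tau\Big)=\frac{\iota r}\pi\Big(\frac1n-\frac1{\tau-n}\Big)+\mathcal O\Big(\frac r\tau\Big).\tag{31}$$

Since $|h(n)|\le r/(2\min(n,\tau-n))$, we also have $\sum_{n=1}^{\tau-1}|h(n)|\le r(1+\ln\tau)$.

For agent $k=(k_1,\dots,k_\tau)$, let $U_k=\mathrm{diag}(e^{2\pi\iota k_l/n_l})$ and

$$J_k(w)=\tfrac12w^*U_kHU_k^*w+\mathrm{Re}\big((U_kb)^*w\big),$$

with $b\in\mathbb C^\tau$ chosen below. Orthogonality of characters gives $J(w)=\frac\nu2\|w\|^2$.

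Averaging $U_kx$ over $k_l$ gives $U_kQ_lx$, where $Q_l$ sets coordinate $l$ to zero. Therefore (4) has solutions $w_{k,i}=U_kx_i$ and $g_{k,i}=U_ky_i$ with

$$x_i=Q_i(x_{i-1}-y_{i-1}),\qquad y_i=Q_i\big(y_{i-1}+\mu H(x_i-x_{i-1})\big),\tag{32}$$

where coordinates are indexed modulo $\tau$. The choice $b=y_0/\mu-Hx_0$ makes any pair $(x_0,y_0)$ an admissible initialization.

*Step 2: exponential solutions.* We seek $x_i(l)=z^iX(i-l)$ and $y_i(l)=z^iY(i-l)$, with $X(0)=Y(0)=0$ and the normalization $X(\tau-1)=z$. System (32) becomes, for $1\le a\le\tau-1$,

$$X(a)=z^{-1}\big(X(a-1)-Y(a-1)\big),$$

$$Y(a)=z^{-1}Y(a-1)-\mu h(a)-\mu z^{-1}\sum_{a'=1}^{\tau-1}h(a-a')Y(a'-1).$$

Let $|z|>1$. Summing the second recursion gives $Y=Y^0+W_zY$, where

$$Y^0(a)=-\mu\sum_{m=1}^az^{m-a}h(m),\qquad\|W_z\|\le\mu\tau\|H\|\le\frac{3\theta\pi}{\ln\tau}.$$

For large $\tau$ there is a unique solution $Y$, holomorphic in $z$. Moreover,

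$$\sum_a|Y(a)-Y^0(a)|\le2\sqrt\tau\,\|W_z\|\,\|Y^0\|\le2\|W_z\|\,\mu r\tau(1+\ln\tau)\to0.\tag{33}$$

The first recursion then determines $X$. The normalization holds precisely when

$$F(z)\triangleq-\sum_{a=1}^{\tau-2}z^{a-\tau}Y(a)=1.$$

*Step 3: an unstable root.* Put $z=e^{\xi/\tau}$, with $\xi$ in a compact subset of $\{\mathrm{Re}\,\xi>0\}$. By (33),

$$F(z)=\mu e^{-\xi}\sum_{m=1}^{\tau-2}(\tau-1-m)z^mh(m)+o(1).$$

We have $(\tau-1-m)z^m=\tau+\mathcal O(m)$. By (31), the $m$-th summand is therefore $\iota r\tau/(\pi m)+\mathcal O(r)$. Consequently

$$F(e^{\xi/\tau})\to\iota\theta e^{-\xi},$$

uniformly on such compact sets and in $\nu\in(0,2r]$. The limit equals one at $\xi=\ln\theta+\iota\pi/2$, which has positive real part. By Rouché's theorem, $F(z)=1$ has a root with $|z|>1$ for all large $\tau$. Along the corresponding solution, $|w_i|=|z|^i\|X\|\to\infty$. ∎

### B. Proof of Proposition 1

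(a) Take $M=1$ and $J_k(w)=\frac\nu2w^2$. Give an agent attaining the maximum in (8) i.i.d. noise of variance $K\sigma^2$, and give the others no noise. By (13),

$$\omega_{i+1}=(1-\mu\nu)^2\omega_i+\mu^2\sigma^2/K,$$

which has the stated limit.

In (20) we have $\Phi_{i,j}u_j=\nu\Phi_{i,j}\hat w_j+\Phi_{i,j}s_j$. The second moment of the noise sum has upper limit $\mu^2\Psi\sigma^2$. By Lemma 1, $\|\Phi_{i,j}\|$ is bounded by a function of $i-j$ with sum at most $CT^2$. For small $\mu$, the sequence $\chi_i$ is therefore bounded, and $\ell=\limsup_i\sqrt{\chi_i}$ satisfies

$$\big|\ell-\mu\sigma\sqrt\Psi\big|\le C\mu\nu T^2\ell.$$

(b) Take $K=2$ and $M=1$. Let every $A_j$ have second eigenvalue $a=\epsilon_\tau^{1/\tau}$, and let

$$J_{1,2}(w)=\tfrac12\big(\nu\pm(\delta-\nu)\big)w^2\pm bw.$$

The centroid and the disagreements $x,y$ of the model and the tracker obey a linear recursion. Its initial state is arbitrary, through the choice of $w_0$ and $b$. At $\nu=0$, the disagreements satisfy

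$$x_i=a(x_{i-1}-y_{i-1}),\qquad y_i=a(y_{i-1}-\mu^2\delta^2x_{i-1}),$$

which has the eigenvalue $a(1+\mu\delta)$. By concavity, $1/a-1\le(1/\epsilon_\tau-1)/\tau\le2/T$. The eigenvalue thus exceeds one when $\mu\delta>2/T$. By continuity, the recursion remains unstable for small $\nu>0$. ∎
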